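# Minimum $l_1$ Norm Estimators in Linear Models Dominating Least Squares at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model is considered in which the parameters, and the coefficients of the noise in a dictionary, are estimated jointly by minimizing their $l_1$ norm. Barone and Lari stated that this estimator dominates least squares when the noise variance exceeds a threshold depending on the unknown parameters. Here the threshold is removed by a suitable choice of dictionary. For i.i.d. noise with finite variance and an $n\times p$ design in general position with $n\ge 3p+6$, it is proved that a square noise basis giving a unique solution and domination for all parameters and all variances exists if and only if the noise is not Gaussian. For arbitrary designs and white noise an exact criterion is given, and the best worst-case mean square error over all dictionaries is computed. For symmetric noise it is the minimax risk among all estimators. Moreover a dictionary of nearly linear size, independent of the noise law, attains the Cramér–Rao bound for regular symmetric noise as the leverages tend to zero. Exact examples illustrate the results and show that the original threshold is not sufficient for an arbitrary dictionary.

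## Introduction

In many linear inverse problems more is known about the noise than about the parameters. Let us consider the real model
$$d=V\xi+\sigma z,\qquad V\in\mathbb R^{n\times p},\quad \operatorname{rank}V=p<n,\quad Ez=0,\quad Ezz'=I_n, \tag{1}$$
where $\xi\in\mathbb R^p$ and $\sigma>0$ are unknown. The law of $z$ will be called the noise shape. The least squares estimator $\xi_{LS}=V^+d$ has error matrix $M_{LS}=\sigma^2(V'V)^{-1}$ and mean square error $MSE_{LS}=\operatorname{tr}M_{LS}$, which is large when $V$ is ill conditioned.

Barone and Lari [1] proposed to describe the noise by a matrix $V_e$ of rank $n$ and to take as estimator $\xi_D$ the $y$-part of a solution of
$$\min\ \|y\|_1+\|\eta\|_1\quad\text{subject to}\quad d=Vy+V_e\eta. \tag{2}$$
We call $V_e$ a *dictionary*, and a *basis* if it is square. It is *proper* if $\xi_D$ is unique for every $d$. We write $M_D=E(\xi_D-\xi)(\xi_D-\xi)'$ and $MSE_D=\operatorname{tr}M_D$.

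Theorem 1 of [1] states that $MSE_D<MSE_{LS}$ if
$$\sigma^2>\sum_{j\in J}\tilde\xi_j^{\,2}\Big/\sum_{j\in J}\beta_j^2\alpha_j^{-2}. \tag{3}$$
Here $(\alpha_j,\beta_j)$ are the generalized singular pairs of $(V,V_e)$, the set $J=\{j:\alpha_j\le\beta_j\}$ is assumed nonempty, and $\tilde\xi$ is a rotation of $\xi$. This condition involves the unknown $\xi$ and in general fails at small noise levels. Moreover its proof rotates $y$ and $\eta$, which changes their $l_1$ norms. It therefore concerns a rotated problem, and Section III shows that it can fail for (2) itself.

Other ways of improving on least squares are known. Shrinkage estimators such as those of [2] dominate it under Gaussian noise when the effective dimension is large enough, but their relative gain cannot stay bounded away from zero. For non-Gaussian noise of known scale, inadmissibility of least squares goes back to Kagan, Linnik and Rao [3] and to Kagan and Shalaevskii [4]. Kagan and Zinger [5] treated the sample mean with unknown scale. These are the closest predecessors of our Theorem 1. Their better estimator is Pitman's [6], which is a conditional expectation and not the solution of a problem like (2). Adaptive estimators [7], [8] reach the Fisher information bound asymptotically, while convex M-estimators reach it only for log-concave densities [9].

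We show that (2) needs no threshold when the dictionary is well chosen. Theorem 1 determines exactly when domination for all $\xi$ and $\sigma$ is possible, and shows that $n$ columns always suffice. Theorem 2 gives the largest possible uniform gain. Theorem 3 dispenses with knowledge of the noise shape and passes the limit of [9] with a single linear program.

In section one a closed form of the estimator is obtained for a class of dictionaries. In section two the three theorems are proved. In section three some examples are computed exactly.

## I. Explicit form of the estimator

Let $r=n-p$ and let $R$ be any $r\times n$ matrix whose kernel is the range of $V$. Then $d=V\xi_{LS}+R^+Rd$, and $[V|R^+]$ is non-singular. We put
$$u=V^+z,\qquad w=Rz,\qquad\text{so that } Euw'=0 .$$
The Euclidean norm is denoted by $|\cdot|$. A map $\phi$ is called *homogeneous* if $\phi(cx)=c\phi(x)$ for all real $c$, negative ones included.

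A matrix $W\in\mathbb R^{r\times K}$ is *regular* if for every $x$ the problem $\min\{\|\zeta\|_1:W\zeta=x\}$ has exactly one solution $\zeta_W(x)$. The map $\zeta_W$ is then homogeneous. Regularity is preserved by appending zero columns and by forming block diagonal matrices.

We call $W$ *simplicial* if its columns and their negatives are the $2K$ distinct vertices of an $r$-dimensional polytope $P_W$ whose facets are simplices. Such a matrix is regular. Indeed, let $x$ lie in the cone over a facet $F$, and apply to $W\zeta=x$ the linear form equal to $1$ on $F$. The optimal $\zeta$ are seen to be exactly those expressing $x$ as a nonnegative combination of the vertices of $F$, and these vertices are linearly independent. In particular $\zeta_W$ is linear on each such cone, hence Lipschitz.

We first state an approximation lemma. Related universality results are known for general parametric linear programs [10] and for polyhedral regularizers [11].

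**Lemma 1.** *If $\phi:\mathbb R^r\to\mathbb R^l$ is continuous and homogeneous and $\delta>0$, there are a simplicial $W$ and a matrix $C$ such that $|C\zeta_W(x)-\phi(x)|\le\delta|x|$ for all $x$.*

*Proof.* For $r=1$ take $W=1$. For $r\ge2$ and $0<\gamma<1$, take unit columns in general position, so dense in the sphere that $P_W$ contains the ball of radius $1/(1+\gamma)$. Then $W$ is simplicial. Let the columns of $C$ be the values of $\phi$ at the columns of $W$.

For $|x|=1$ the optimal representation is $x=\sum\lambda_j\theta_j$, with signed columns $\theta_j$, $\lambda_j\ge0$ and $1\le\sum\lambda_j\le1+\gamma$. Hence
$$\sum\lambda_j|\theta_j-x|^2=2\sum\lambda_j-2\le2\gamma .$$
By uniform continuity there is $L$, independent of $\gamma$, with $|\phi(\theta)-\phi(x)|\le\delta/4+L|\theta-x|^2$ on the sphere. As $C\zeta_W(x)=\sum\lambda_j\phi(\theta_j)$, the error is at most $\delta/2+2L\gamma+\gamma\max_{|\theta|=1}|\phi(\theta)|$. This is below $\delta$ for small $\gamma$. $\square$

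**Proposition 1.** *Let $W$ be regular, $C\in\mathbb R^{p\times K}$ and*
$$V_e=\tau\,(VC+R^+W). \tag{4}$$
*There is $\tau_0>0$ such that, for $0<\tau<\tau_0$ and every $d$, problem (2) has exactly one solution, and $\xi_D=\xi_{LS}-C\zeta_W(Rd)$. Consequently*
$$\xi_D-\xi=\sigma\,\big(u-C\zeta_W(w)\big). \tag{5}$$

*Proof.* With $\zeta=\tau\eta$, the constraint reads $W\zeta=Rd$ and $y=\xi_{LS}-C\zeta$. The objective is proportional to $\|\zeta\|_1+\tau\|\xi_{LS}-C\zeta\|_1$.

Let $\zeta^*=\zeta_W(Rd)$. For $v\in\ker W$,
$$\|\zeta^*+v\|_1-\|\zeta^*\|_1\ge\sum_{\zeta_j^*\ne0}\operatorname{sgn}(\zeta_j^*)v_j+\sum_{\zeta^*_j=0}|v_j| ,$$
with equality for small $v$. By regularity the right side is positive for $v\neq0$. Only finitely many sign patterns occur, so it is at least $\kappa\|v\|_1$ with $\kappa>0$ independent of $d$. The second term of the objective changes by at most $\tau\|Cv\|_1$. Hence $\zeta^*$ is the only minimizer when $\tau\|C\|_{1\to1}<\kappa$. $\square$

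If (4) has rank less than $n$, we can append columns $\tau Vc$ until the rank is $n$. They correspond to zero columns of $W$ and leave (5) unchanged. The stability of a linear program under a small perturbation of its objective is classical [12]. What we need is that $\tau_0$ does not depend on $d$.

## II. Conditions on $V$, $V_e$ and the noise

Let $\mathcal H$ be the space of square integrable variables $\phi(w)$ with $\phi$ Borel and homogeneous. Let $\ell(x)=\pm|x|$, with the sign of the first nonzero coordinate of $x$, and put $\ell=\ell(w)$ and $\omega=w/\ell$. Throughout, $0/0=0$.

The elements of $\mathcal H$ are the square integrable products of $\ell$ with a function of $\omega$. Thus $\mathcal H$ is closed, and the componentwise orthogonal projection of $u$ on it is
$$u^*=\ell\;\frac{E[\ell u\mid\omega]}{E[\ell^2\mid\omega]} .$$
We define
$$q=\operatorname{rank}E[u^*u^{*\prime}],\qquad \rho^*=1-\frac{E|u^*|^2}{E|u|^2}.$$
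The vectors $a$ with $a'u\perp\mathcal H$ form a space of dimension $p-q$.

We start by studying bases. Fix a basis of $\mathbb R^r$, let $\mathcal K$ be its open positive cone, and use coordinates in this basis. For $\theta\in\mathcal K$ put
$$t_\theta(x)=\Big(\min_i \frac{x_i}{\theta_i}\Big)_+-\Big(\min_i \frac{-x_i}{\theta_i}\Big)_+ .$$
The next proof borrows the exponent measure of multivariate extreme value theory.

**Lemma 2.** *If $EU^2<\infty$ and $E[Ut_\theta(w)]=0$ for all $\theta\in\mathcal K$, then $E[U\phi(w);\,w\in\pm\mathcal K]=0$ for all $\phi(w)\in\mathcal H$.*

*Proof.* On $\{y:\min_i y_i>1\}$ define the finite signed measure
$$\nu(A)=E\Big[U\int_0^\infty\big(1_A(w/s)-1_A(-w/s)\big)\,ds\Big].$$
If all $\theta_i\ge1$, then $\nu(\theta+\mathcal K)=E[Ut_\theta(w)]=0$. These sets form a generating $\pi$-system containing the whole space, so $\nu=0$. Integrating $\phi(y)/\min_iy_i$ against $\nu$ gives the claim. Fubini's theorem applies because $E|U\phi(w)|<\infty$. $\square$

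**Proposition 2.** *For every design and noise shape there is a proper basis $V_e\in\mathbb R^{n\times n}$ such that*
$$M_D=M_{LS}-\sigma^2\Delta\quad\text{for all }\xi,\sigma,$$
*where $\Delta$ is a constant positive semidefinite matrix of rank $q$.*

*Proof.* Call $W$ *generic* if $P(w\in L\setminus\{0\})=0$ for every subspace $L$ spanned by at most $r-1$ columns. Appending Lebesgue-almost any column $\theta$ preserves this property. Indeed, if $\dim L\le r-2$ and $x\notin L$, then $x\in L+\mathbb R\theta$ forces $\theta$ into the null set $L+\mathbb Rx$, and Fubini's theorem applies.

Let $\Gamma_W=E[u\,\zeta_W(w)']$. For $j=0,\dots,q$ we construct a generic simplicial $W$ with $r+j$ columns and $\operatorname{rank}\Gamma_W=j$. For $j=0$ any generic non-singular matrix will do, since $\zeta_W$ is linear and $Euw'=0$.

Suppose $W$ has been found for some $j<q$. Then $r\ge2$, because homogeneous functions of one variable are linear. As $p-j>p-q$, there are $a$ and $\phi(w)\in\mathcal H$ with $a'\Gamma_W=0$ and $E[a'u\,\phi(w)]\ne0$. By genericity, $w$ is almost surely zero or in the open cone over a facet of $P_W$. Lemma 2 then gives a facet $F$, and a point $\theta$ of its open cone, such that
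$$E[a'u\;t_\theta(w)]\ne0. \tag{6}$$
Here $t_\theta$ refers to the basis formed by the vertices $f_1,\dots,f_r$ of $F$. Condition (6) is open in $\theta$, so we may assume that $\widetilde W=[W|\theta]$ is generic.

Both properties survive a positive rescaling of $\theta$, so we place $\theta$ just outside $F$. Then $P_{\widetilde W}$ is $P_W$ with two flat pyramids erected on $\pm F$. It is simplicial and keeps all the old vertices; this is the usual stacking of a polytope [13, Sect. 5.2].

For $x=\sum x_if_i$ in the cone over $F$ we have $x=t_\theta(x)\theta+\sum(x_i-t_\theta(x)\theta_i)f_i$. All coefficients are nonnegative and at least one in the sum vanishes, so this is the representation on a new facet. The opposite cone follows by symmetry, and the other cones are unaffected. Therefore
$$\zeta_{\widetilde W}(x)=\begin{bmatrix}\zeta_W(x)-t_\theta(x)\zeta_W(\theta)\\ t_\theta(x)\end{bmatrix}.$$
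The range of $\Gamma_{\widetilde W}$ is thus spanned by that of $\Gamma_W$ and by $E[u\,t_\theta(w)]$. By (6) its dimension is $j+1$.

Take the final $W$, put $\zeta=\zeta_W(w)$, and let
$$C=\Gamma_W\,(E\zeta\zeta')^+,\qquad\Delta=E[C\zeta\zeta'C'] .$$
Then $C\zeta$ is the orthogonal projection of $u$ on the span of the components of $\zeta$, and (5) gives $M_D=M_{LS}-\sigma^2\Delta$. Moreover $a'\Delta a=0$ if and only if $a'\Gamma_W=0$, so $\operatorname{rank}\Delta=q$.

It remains to obtain a basis. If $a'C+b'W=0$, then
$$a'\Delta a=E[(a'u)(a'C\zeta)]=-E[(a'u)(b'w)]=0 ,$$
and $a$ determines $b$. So the left kernel of the $n\times(r+q)$ matrix $\left[\begin{smallmatrix}C\\W\end{smallmatrix}\right]$ has dimension at most $p-q$, and its columns are independent. Since $W$ has rank $r$, they can be completed to a basis by $p-q$ columns $\left[\begin{smallmatrix}c\\0\end{smallmatrix}\right]$. Then (4) is square and non-singular, and (5) is unchanged. $\square$

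The converse concerns all proper dictionaries, of any size and form.

**Proposition 3.** *Let $u^*=0$ and let $V_e$ be proper. If $MSE_D\le MSE_{LS}$ for all $\xi$ and $\sigma$, then $\xi_D=\xi_{LS}$ almost surely for all $\xi$ and $\sigma$.*

*Proof.* Consider the polyhedral norm $N(v,x)=\min\{\|\eta\|_1:V_e\eta=Vv+R^+x\}$. The vector $\xi_{LS}-\xi_D$ is the unique minimizer in $v$ of
$$\|\xi_{LS}-v\|_1+N(v,Rd). \tag{7}$$
For $s\in\{\pm1\}^p$, let $\phi_s(x)$ be the minimizer of $N(v,x)-s'v$ whenever there is exactly one. We have $\phi_s(cx)=c\phi_s(x)$ for $c>0$, and $\phi_{-s}(-x)=-\phi_s(x)$. So $\phi_s+\phi_{-s}$, set to zero where undefined, is homogeneous.

Take $\sigma=1$, $\xi=ts$ and let $t\to\infty$. As $MSE_D$ stays bounded, $\xi_D$ has sign vector $s$ with probability tending to one. On this event (7) agrees near its minimizer with $N(v,w)-s'v$, up to a constant. By convexity the minimizer is then $\phi_s(w)$. Hence $\phi_s(w)$ is almost surely defined, and Fatou's lemma gives $E|u-\phi_s(w)|^2\le E|u|^2$.

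Add these inequalities for $s$ and $-s$. The cross term $E[u'(\phi_s+\phi_{-s})(w)]$ vanishes because $u^*=0$. Therefore $\phi_s(w)=0$ almost surely for every $s$, and so
$$N(v,w)-N(0,w)\ge\max_s s'v=\|v\|_1\quad\text{for all }v .$$
By scaling, the same holds with $\sigma w$ in place of $w$. By the triangle inequality $v=0$ minimizes (7), whatever $\xi_{LS}$ is. $\square$

Let us now consider independent errors, under the following condition.

**(A)** *There are disjoint sets $B_1,B_2,B_3$ of $p+2$ rows of $V$ such that, within each set, any $p$ rows are linearly independent.*

For $n\ge3p+6$ this holds for almost every $V$. It holds in particular for polynomial regression at distinct points, and for $V_{ij}=x_j^{i-1}$ with distinct $x_j>0$, however ill conditioned. The next proof follows the tradition of [3], [5].

**Lemma 3.** *If (A) holds and the $z_i$ are i.i.d. and not Gaussian, then $q=p$.*

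*Proof.* Suppose $a'u\perp\mathcal H$ with $a\neq0$. Write $a'u=\alpha'z$ with $\alpha=V(V'V)^{-1}a$. By (A), $\alpha$ does not vanish identically on any $B_j$. Let $T_j$ be the space of vectors $t$ supported on $B_j$ with $V't=0$. It has dimension two, and its nonzero elements have at most one zero entry in $B_j$.

Put $U_j=\sum_{i\in B_j}\alpha_iz_i$. Let $\chi$ be the characteristic function of $z_1$ and $\lambda$ its logarithmic derivative near $0$. For small $t\in T_j$,
$$E[U_je^{\mathrm i t'z}]=-\mathrm i\,E[e^{\mathrm i t'z}]\sum_{i\in B_j}\alpha_i\lambda(t_i). \tag{8}$$
We claim that for some $j$
$$\sum_{i\in B_j}\alpha_i\operatorname{Re}\lambda(t_i)=0\quad\text{for all small }t\in T_j. \tag{9}$$

For nonzero $t^j\in T_j$, the variable $Y_j=(t^j)'z$ is a linear function of $w$ with positive variance. For $0<s<1$ and $e\in\{0,1\}$ define
$$\mu_j^e(s)=E\big[|Y_j|^s(\operatorname{sgn}Y_j)^e\big],\qquad \nu_j^e(s)=E\big[U_j|Y_j|^s(\operatorname{sgn}Y_j)^e\big].$$
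These are Mellin transforms of the even ($e=0$) and odd ($e=1$) parts of the measures $P(Y_j\in\cdot)$ and $E[U_j;Y_j\in\cdot]$. They are analytic for $0<\operatorname{Re}s<1$. Each has isolated zeros, unless the corresponding part vanishes outside the origin. Also $\mu^0_j>0$ on $(0,1)$.

Let $S\subset\{1,2,3\}$ have two or three elements, with $\sum_Ss_j=1$ and $\sum_Se_j$ odd. Then $\prod_S|Y_j|^{s_j}(\operatorname{sgn}Y_j)^{e_j}\in\mathcal H$, and independence gives
$$\sum_{j\in S}\nu_j^{e_j}(s_j)\prod_{l\in S\setminus\{j\}}\mu_l^{e_l}(s_l)=0. \tag{10}$$

*First case: for some $j$, the variable $t'z$ is symmetric for every $t\in T_j$.* Then $\mu_j^1=0$, and (10) with two indices gives $\nu_j^1=0$ for every $t^j$. Thus $E[U_j\sin t'z]=0$ on $T_j$. As $Ee^{\mathrm it'z}$ is real and positive for small $t\in T_j$, (8) gives (9).

*Second case: each $t^j$ can be chosen so that $Y_j$ is not symmetric.* The ratios $c_j^e=\nu_j^e/\mu_j^e$ are then defined outside discrete sets. With two indices, (10) says that $c_j^1(s)=-c_l^0(1-s)$ for $j\ne l$. So the three $c_l^0$ equal one continuous function $c$.

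With three indices and $e=(1,0,0)$ we get $c(s_2+s_3)=c(s_2)+c(s_3)$, whence $c(s)=\gamma s$. With $e=(1,1,1)$ we get $0=-\gamma\sum(1-s_j)=-2\gamma$. Therefore all the $\nu_j^e$ vanish.

Now keep $t^2$ fixed and let $t^1$ be arbitrary. By (10), $\nu_1^e(s)\mu_2^{1-e}(1-s)=0$, so $\nu_1^0=\nu_1^1=0$. The measure $E[U_1;Y_1\in\cdot]$ vanishes outside the origin and has total mass zero, so it is zero. Then (8) gives (9) with $j=1$.

To conclude, choose $i_0\in B_j$ with $\alpha_{i_0}\ne0$. For each other $i\in B_j$ there is a vector of $T_j$ with entry $0$ at $i$ and $1$ at $i_0$. Taking finite differences of (9) along these $p+1$ vectors removes all the terms but that of $i_0$. Thus the differences of order $p+1$ of the continuous function $\operatorname{Re}\lambda$ vanish near $0$, and $\log|\chi|^2$ is a polynomial there.

By Marcinkiewicz's theorem, a characteristic function equal to the exponential of a polynomial near $0$ is Gaussian [3, Ch. 1]. So $z_1-z_2$ is Gaussian. By Cramér's decomposition theorem $z_1$ is Gaussian too, a contradiction. $\square$

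We can now state the main result.

**Theorem 1.** *For every design and noise shape in (1), the following are equivalent:*

*(a) some proper dictionary gives $MSE_D<MSE_{LS}$ for all $\xi$ and $\sigma$;*

*(b) some proper basis gives $MSE_D=\rho\,MSE_{LS}$ for all $\xi$ and $\sigma$, with a constant $\rho<1$;*

*(c) $E|u^*|^2>0$.*

*If the $z_i$ are i.i.d. and (A) holds, these conditions hold if and only if the noise is not Gaussian. In that case the basis can be chosen so that $\sigma^{-2}(M_{LS}-M_D)$ is constant and positive definite. Every nonzero linear function of $\xi$ is then estimated strictly better than by least squares, at every noise level.*

*Proof.* Clearly (b) implies (a). By Proposition 3, (a) implies (c). By Proposition 2, (c) implies (b). For Gaussian noise $u$ is centered and independent of $w$, so $u^*=0$. For other i.i.d. noise, Lemma 3 gives $q=p$ in Proposition 2. $\square$

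**Remark 1.** The basis depends on $V$ and on the noise shape, but not on $\xi$ or $\sigma$. As (5) is Lipschitz in $z$, the same basis gives strict domination for all shapes close enough in quadratic Wasserstein distance. The choice of $C$ amounts to regressing the noise on its sparse code, as in the dictionary update of [14].

**Remark 2.** Properness excludes gains due only to the way ties are broken. For $V_e=[V|R^+]$, every point between $0$ and $\xi_{LS}$ solves (2), including positive-part shrinkage estimators.

Let us now allow more than $n$ columns and ask for the largest uniform gain.

**Theorem 2.** *For every design and noise shape,*
$$\inf_{V_e\ \mathrm{proper}}\ \sup_{\xi,\sigma}\ \frac{MSE_D}{MSE_{LS}}=\rho^* .$$
*No odd estimator has a worst-case ratio below $\rho^*$. If $z$ and $-z$ have the same law, no estimator at all does.*

*Proof.* Symmetrize the finite measure $E[|w|^2;\,w/|w|\in\cdot\,]$ on the sphere. Continuous odd functions are dense among the odd functions in its $L^2$ space. So $u^*$ is an $L^2$ limit of variables $\phi(w)$ with $\phi$ continuous and homogeneous. By Lemma 1 and Proposition 1, the infimum is at most $E|u-u^*|^2/E|u|^2=\rho^*$.

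The lower bound is of Hunt–Stein type [15]. We give a direct proof, since no density is assumed. Any estimator can be written as $\xi_{LS}-g(\xi_{LS},Rd)$. Let $Q$ be the supremum of its mean square error divided by $\sigma^2$. If the estimator is odd, as $\xi_D$ is for proper $V_e$, or if $z$ is symmetric, then
$$E\big|u-g(\xi+\sigma u,\sigma w)/\sigma\big|^2\le Q\quad\text{for all }\xi\text{ and all real }\sigma\ne0 .$$

Fix $M>1$ and $L>M^2$. Let $A$ be the event that $|u|\le M$ and $|w|\in\{0\}\cup[1/M,M]$. Put
$$Q_M=\inf_{\phi\ \text{homogeneous}}E\big[1_A|u-\phi(w)|^2\big]=E[1_A|u|^2]-E\,\frac{|E[1_A\ell u\mid\omega]|^2}{E[1_A\ell^2\mid\omega]} .$$
Let $D_\Lambda\subset\mathbb R^p$ be the ball of radius $\Lambda$. For $1\le|\sigma|\le L$, integrate over $\xi\in D_{\Lambda+LM}$ and substitute $x=\xi+\sigma u$. This gives
$$\int_{D_\Lambda}E\big[1_A|u-g(x,\sigma w)/\sigma|^2\big]\,dx\le Q\operatorname{vol}D_{\Lambda+LM}.$$

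Next integrate over $1\le|\sigma|\le L$ against $d\sigma/|\sigma|$. Where $w\neq0$, substitute $s=\sigma\ell$. Then $g(x,\sigma w)/\sigma=\ell\,g(x,s\omega)/s$, which for fixed $x$ and $s$ is homogeneous in $w$. On $A$ the range of $s$ contains $M\le|s|\le L/M$. Where $w=0$, pairing $\sigma$ with $-\sigma$ shows that the integral is at least $2|u|^2\log L$. Hence
$$Q_M\log(L/M^2)\operatorname{vol}D_\Lambda\le Q\log L\,\operatorname{vol}D_{\Lambda+LM}.$$
Letting $\Lambda\to\infty$ and then $L\to\infty$ gives $Q\ge Q_M$. The fraction in $Q_M$ is bounded by $E[|u|^2\mid\omega]$. By dominated convergence, $Q_M\to E|u|^2-E|u^*|^2$ as $M\to\infty$. $\square$

These dictionaries depend on the noise shape and may be very large. Both drawbacks disappear when the leverages are small.

Let $\mathcal F$ be the set of symmetric, absolutely continuous densities $f$ with variance one, finite fourth moment and finite Fisher information $\mathcal I=\int\psi^2f$. Here $\psi=-\dot f/f$, and a dot denotes a derivative. Such an $f$ is bounded, and $\int\dot bf=\int b\psi f$ for Lipschitz $b$. It follows that $\mathcal I\ge1$, with equality only for the Gaussian density.

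From now on the $z_i$ are i.i.d. with density $f\in\mathcal F$. We put $g(x)=\psi(x)/\mathcal I-x$, so that $\int g\psi f=0$ and $\int g^2f\le1$. Scalar functions act on vectors componentwise.

**Lemma 4.** *There are maps $\Psi_k=C_k\zeta_{W_k}:\mathbb R^k\to\mathbb R^k$, with $W_k$ simplicial, which do not depend on $f$ and satisfy, for every $f\in\mathcal F$,*
$$\delta_k^2:=\max_{|a|=1}E\big[a'(\Psi_k(z)-g(z))\big]^2\to0\quad(k\to\infty),\qquad z=(z_1,\dots,z_k)' .$$

*Proof.* We use the penalized score estimator of Cox [16]. Let $\mathcal B$ be the Hilbert space of odd functions with $\|b\|^2=\int(b^2+\dot b^2+\ddot b^2)<\infty$. Both $\sup|b|$ and $\sup|\dot b|$ are at most $\|b\|$.

For $x\ne0$ put $s=|x|/\sqrt k$ and $y_i=x_i/s$. Let $G_k$ be the empirical distribution function of the $y_i$, and let $\hat b\in\mathcal B$ minimize
$$\int(b^2-2\dot b)\,dG_k+k^{-1/5}\|b\|^2 .$$
This coercive quadratic problem has a unique solution, continuous in $y$. The solution is unchanged by permutations and sign changes of the $y_i$. Comparison with $b=0$ gives $\|\hat b\|\le2k^{1/5}$. Define
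$$\Phi_k(x)_i=\frac{s\,\hat b(y_i)}{\max(1,\int\hat b^2dG_k)}-x_i,\qquad\Phi_k(0)=0 .$$
This map is continuous and homogeneous, commutes with signed permutations, and satisfies $|\Phi_k(x)|\le2|x|$.

Take $x=z$, so that $s\to1$ in probability. Let $F$ be the distribution function of $f$, and put $G(t)=F(st)$ and $\psi_s(t)=s\psi(st)$. Since $\int F(1-F)<\infty$, we have $\|G_k-G\|_{L^2}=O_P(k^{-1/2})$.

Fix $b_0\in\mathcal B$ and let $\kappa^2=\int(b_0-\psi)^2dF$, which can be made arbitrarily small. For $\|b\|\le2k^{1/5}$, the functions $b^2-2\dot b$ and $(b-b_0)^2$ have derivatives of $L^2$ norm $O(k^{2/5})$. By integration by parts, their integrals against $G_k$ and $G$ differ by $O_P(k^{-1/10})$, uniformly in $b$.

Now $\int(b^2-2\dot b)\,dG=\int(b-\psi_s)^2dG-s^2\mathcal I$, and $\int(b_0-\psi_s)^2dG\to\kappa^2$ in probability. The optimality of $\hat b$ therefore gives, in turn,
$$\int(\hat b-\psi_s)^2dG\le\kappa^2+o_P(1),\qquad\int(\hat b-b_0)^2dG_k\le4\kappa^2+o_P(1).$$
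By the law of large numbers and the Lipschitz continuity of $b_0$, $k^{-1}\sum(b_0(y_i)-\psi(z_i))^2\to\kappa^2$. As $\kappa$ is arbitrary, $k^{-1}\sum(\hat b(y_i)-\psi(z_i))^2\to0$ in probability.

Hence $\int\hat b^2dG_k\to\mathcal I$ and $k^{-1}|\Phi_k(z)-g(z)|^2\to0$ in probability. The last variable is dominated by the uniformly integrable $k^{-1}(8|z|^2+2|g(z)|^2)$, so its mean tends to zero. The second moment matrix of $\Phi_k(z)-g(z)$ commutes with signed permutations, so it equals this mean times $I_k$. Finally, Lemma 1 gives $\Psi_k$ with $|\Psi_k(x)-\Phi_k(x)|\le|x|/k$. $\square$

Let $H=VV^+$ and $h=\max_iH_{ii}$.

**Theorem 3.** *There is $h_0>0$ such that every design with $h\le h_0$ has a proper dictionary, depending only on $V$ and with at most $n\log(1/h)$ columns, with the following property. For every $f\in\mathcal F$, the estimator $\xi_D$ is unbiased and, for all $\xi$ and $\sigma$,*
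$$\big(\mathcal I^{-1}-\varepsilon_f(h)\big)M_{LS}\preceq M_D\preceq\big(\mathcal I^{-1}+\varepsilon_f(h)\big)M_{LS}.$$
*The function $\varepsilon_f$ does not depend on $n$, $p$ or $V$, and $\varepsilon_f(h)\to0$ as $h\to0$.*

*Proof.* Fix $k\ge2$ and assume $h\le1/(25k)$. The constants in $O(\cdot)$ below have the form $A_kA_f$, where $A_k$ depends only on $k$ and $A_f$ only on $f$.

*The dictionary.* We use the theorem of Kyng, Luh and Song [17, Thm. 1.4] in the following case. For vectors $x_i$ and $0<t<1$ there is an index set $S$ with
$$\Big\|\sum_{i\in S}x_ix_i'-t\sum_ix_ix_i'\Big\|\le4\Big\|t(1-t)\sum_i(x_ix_i')^2\Big\|^{1/2}.$$
Apply it to the rows of $V(V'V)^{-1/2}$ with $t=25h$. The eigenvalues of $\sum_Sx_ix_i'$ then lie in $[5h,45h]$. So there is a set $S_0$ of $p$ independent rows such that $\sum_{i\in S_0}a_i^2\le45h$ for every unit vector $a$ in the range of $V$.

Let $R$ consist of the rows of $I_n-H$ outside $S_0$. Its kernel is the range of $V$, because a residual vector supported on $S_0$ is zero. Split these $n-p$ indices into blocks $B$ of size $k$, leaving fewer than $k$ over, and take $W=\operatorname{diag}(W_k,\dots,W_k,I)$.

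Let $\Psi:\mathbb R^n\to\mathbb R^n$ act as $\Psi_k$ on each block and vanish on the other coordinates. Proposition 1, with the columns $\tau V$ appended, gives a proper dictionary for which
$$\xi_D=V^+\big(d+\Psi(d-Hd)\big).$$
It has at most $n(K_k+1)$ columns, where $K_k$ is the number of columns of $W_k$. The error is odd in $z$, so $\xi_D$ is unbiased.

*The error.* Let $c'(V'V)^{-1}c=1$ and $a=V(V'V)^{-1}c$, a unit vector. Put $e=z-Hz$. Then
$$c'(\xi_D-\xi)/\sigma=a'\psi(z)/\mathcal I+a'(\Psi(z)-g(z))+T,\qquad T=a'(\Psi(e)-\Psi(z)). \tag{11}$$
The first term has variance $1/\mathcal I$. The second is a sum of independent centered terms and, as $a_i^2\le h$, has variance at most $\delta_k^2+(45+k)h$. We show that
$$ET^2\le6\mathcal I\delta_k^2+O(h^{1/3}). \tag{12}$$

The map $\Psi_k$ is $L$-Lipschitz, and locally linear outside a finite union $\mathcal N$ of hyperplanes. Let $J$ be its Jacobian, set to zero on $\mathcal N$. Define $v\in\mathbb R^n$ by $v_B=J(e_B)'a_B$ on the blocks and zero elsewhere. If $H_{Bi}$ is the part of column $i$ of $H$ in block $B$, then
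$$\sum_B|H_{Bi}|^2\le h,\qquad\sum_i|H_{Bi}|^2=E|(Hz)_B|^2=\operatorname{tr}H_{BB}\le kh. \tag{13}$$

Let $z^1,z^2$ be independent copies of $z$, and let $T_i^j$ be $T$ with $z_i$ replaced by $z_i^j$. Since $ET=0$, the Efron–Stein inequality [18] gives $ET^2\le\frac12\sum_iE(T_i^1-T_i^2)^2$. Linearizing at $e_B$ in each block not containing $i$, we get
$$T_i^1-T_i^2=-(z_i^1-z_i^2)(Hv)_i+X_i+Y_i^1-Y_i^2 .$$
Here $X_i=0$ if $i$ is in no block. If $i\in B$, then $X_i$ is the contribution of $B$ to $T_i^1-T_i^2$ plus $(z_i^1-z_i^2)v_B'H_{Bi}$, so $EX_i^2=O(h|a_B|^2)$ by (13). With $\epsilon=z_i^j-z_i$, the linearization errors satisfy
$$|Y_i^j|\le2L|\epsilon|\sum_{B\not\ni i}|a_B||H_{Bi}|\,1_{E_B},\qquad E_B=\{\operatorname{dist}(e_B,\mathcal N)\le|\epsilon||H_{Bi}|\}.$$

Take distinct blocks $B,\tilde B$ not containing $i$, and unit normals $\nu,\tilde\nu$ of hyperplanes in $\mathcal N$. In each block select a coordinate where the normal has modulus at least $k^{-1/2}$. The pair $(\nu'e_B,\tilde\nu'e_{\tilde B})$ is affine in the two selected noise variables. Its matrix is diagonal, with entries of modulus at least $k^{-1/2}$, up to entrywise errors at most $\sqrt h\le k^{-1/2}/4$. Its determinant thus has modulus at least $1/(2k)$.

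Given all the other variables, the pair therefore has density $O(1)$. The same argument with one selected variable bounds the density of each member. Hence
$$P(E_B\mid\epsilon)=O(|\epsilon||H_{Bi}|),\qquad P(E_B\cap E_{\tilde B}\mid\epsilon)=O(\epsilon^2|H_{Bi}||H_{\tilde Bi}|).$$
The fourth moment assumption, the Cauchy–Schwarz inequality and (13) give
$$E(Y_i^j)^2=O\Big(\sum_B|a_B|^2|H_{Bi}|^3+\Big(\sum_B|a_B||H_{Bi}|^2\Big)^2\Big)=O\Big(\sum_B|a_B|^2|H_{Bi}|^2\Big).$$
Summing over $i$ we obtain $ET^2\le2E|Hv|^2+O(h)$.

Define $v^0$ as $v$, with $z$ in place of $e$. If $J(e_B)\ne J(z_B)$, then $|(Hz)_B|>h^{1/3}$ or $\operatorname{dist}(z_B,\mathcal N)\le h^{1/3}$. So $E|v-v^0|^2=O(h^{1/3})$. The blocks of $v^0$ are independent, so $E|H(v^0-Ev^0)|^2\le L^2kh$ by (13). Integration by parts and $\int g\psi f=0$ give
$$EJ(z_B)=E\big[(\Psi_k(z_B)-g(z_B))\psi(z_B)'\big],$$
whence $|Ev^0|^2\le\mathcal I\delta_k^2$. These three bounds prove (12).

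*The block size.* Choose $h_2>h_3>\dots\to0$ with
$$h_k\le1/(25k),\qquad A_kh_k^{1/3}\le1/k,\qquad K_k+1\le\log(1/h_k),$$
where $A_k$ comes from (12). Put $h_0=h_2$, and use block size $k$ when $h_{k+1}<h\le h_k$. This rule does not involve $f$. As $h\to0$ we have $k\to\infty$, and the last two terms of (11) tend to zero in $L^2$, uniformly in $c$ and $V$. $\square$

**Remark 3.** The matrix $M_{LS}/\mathcal I$ is the Cramér–Rao bound. For each non-Gaussian $f\in\mathcal F$ the same rule thus dominates least squares for all $\xi$ and $\sigma$, once $h$ is small enough. Adaptation to an unknown symmetric density is classical [7], [8]. The point here is that (2) achieves it with a dictionary fixed before the data are seen. This does not conflict with [9], because the loss induced by $V_e$ is not a sum over single observations.

## III. Numerical examples

The values below are exact. In the first example $n=5$, $p=1$, $V=\frac25\mathbf 1$, and the $z_i$ are independent fair signs. Then $MSE_{LS}=\frac54\sigma^2$.

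For $V_e=I_5$ we have $\alpha_1^2/\beta_1^2=V'V=\frac45$, and (3) reads $\sigma^2>\frac45\xi^2$. It holds at $\xi=0$. There, with $S=\sum z_i$, the objective of (2) equals $5\sigma+|y|-\frac25Sy$ for $|y|\le\frac52\sigma$ and increases with $|y|$ beyond. Hence $\xi_D=\frac52\sigma\operatorname{sgn}S$ if $|S|\ge3$, and $\xi_D=0$ otherwise. As $P(|S|\ge3)=\frac38$, we get $MSE_D=\frac{15}8MSE_{LS}$. So (3) is not sufficient for an arbitrary dictionary.

For the same model take $W=R$ and $C=\lambda V^+$ in (4), that is $V_e=\tau(I_5-H+\lambda H)$. Then $\zeta_W(Rd)=d-\operatorname{med}(d)\mathbf 1$ and
$$\xi_D=\tfrac52\big(\bar d+\lambda(\operatorname{med}d-\bar d)\big),$$
a combination of mean and median of the kind studied by Laplace (see [19]). From $E|S|=\frac{15}8$ we get $MSE_D/MSE_{LS}=1+\frac74\lambda+\frac94\lambda^2$, which is least at $\lambda=-\frac7{18}$.

Finally, the midrange has no error unless all five signs agree, in which case $w=0$. So $\rho^*=\frac{1/16}{1/5}=\frac5{16}$.

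| Dictionary | $MSE_D/MSE_{LS}$ | Valid for |
|---|---|---|
| $I_5$ | $15/8$ | $\xi=0$ |
| $\tau(I_5-\frac5{18}\mathbf 1\mathbf 1')$, $\tau$ small | $95/144$ | all $\xi,\sigma$ |
| infimum in Theorem 2 | $5/16$ | all $\xi,\sigma$ |

In the second example each equation of a non-singular $p\times p$ system $G$ is observed three times with independent uniform errors, so that $V=G\otimes\mathbf 1_3$. The same construction with $\lambda=-\frac12$ gives $V_e=\tau I_p\otimes(I_3-\frac12\mathbf 1\mathbf 1')$. The estimator $\xi_D$ is $G^{-1}$ applied to the $p$ midranges. For three uniform variables on $[0,1]$, the midrange has variance $1/40$ and the mean has variance $1/36$. Hence $M_D=\frac9{10}M_{LS}$ for all $\xi$ and $\sigma$, whatever the condition number of $G$.

## IV. Conclusions

For i.i.d. noise and designs satisfying (A), a proper basis removes the variance threshold of [1] exactly when the noise is not Gaussian. Larger dictionaries approach the optimal ratio $\rho^*$, which is the minimax ratio for symmetric noise. For small leverages, dictionaries of nearly linear size approach the Cramér–Rao bound without knowledge of the symmetric noise density.

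Two questions remain open. For $p+2\le n<3p+6$ the criterion of Theorem 1 applies, but we have not identified the i.i.d. laws satisfying it. Theorem 3 gives no rate of convergence.
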